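# TAP Equations for Restricted Boltzmann Machines with Arbitrary Weights of Bounded Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field methods describe the states of a restricted Boltzmann machine (RBM) by solutions of the Thouless–Anderson–Palmer (TAP) equations. These equations are derived for random weights, whereas trained weights are correlated and partly localized. We derive TAP equations for every RBM with bounded units and a weight matrix of bounded operator norm. We assume no randomness, delocalization or high temperature. From any initial condition, at most times of a run whose required length does not depend on the size of the machine, the block Gibbs sampler occupies a state that approximately solves these equations. The Onsager reaction becomes a sparse symmetric matrix. On average over the units, each local field is an affine function of a bounded number of units plus independent Gaussian noise, and the state is locally that of a sparse pairwise machine. Its covariance obeys a Dyson equation. We characterize the states for which the one-site adaptive TAP equations are recovered, and show that small weights do not suffice. The result gives no rate and does not evaluate the partition function.

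## I. Introduction

Statistical mechanics offers two ways to examine an energy-based neural network. One can simulate its thermal dynamics, or one can solve mean-field equations for its magnetizations. For restricted Boltzmann machines, the first route leads to training by Gibbs sampling [1]. The second was developed by Gabrié, Tramel and Krzakala [2], and for general bounded units by Tramel *et al.* [3]. In their *TAP machine*, the solutions of the TAP equations [4, 5] reached from the data replace the sampler and are read as the representations that the network has learned.

This reading rests on an assumption that Ref. [3] itself points out. The derivation takes the weights to be small, independent and identically distributed. The weights displayed in the same work include extended, localized and overlapping receptive fields. The machine is also used where it has many states, and it is started from data rather than from equilibrium. Which mean-field equations, if any, describe such a machine?

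In the present work we answer this question under two restrictions: the units are bounded, and the operator norm of the weights is at most a constant, which may be arbitrarily large. We prove that, in the states visited by the sampler, the dense part of the network acts on a typical unit as a Gaussian bath. The bath shifts the biases and creates pairwise couplings between a bounded number of units. It creates no higher-order interactions. The scalar Onsager reaction is thereby replaced by a sparse matrix, which satisfies a self-consistency equation. The statement holds to any prescribed accuracy, after a number of sweeps independent of the size of the machine.

Section II describes the model and earlier work, and Sec. III states the theorem. Section IV constructs a thermodynamic limit for arbitrary weights, in which Sec. V derives the equations. Section VI returns to finite machines, and Sec. VII treats special cases. Appendix A contains elementary estimates on the sampler, and Appendix B the central limit theorem behind the derivation.

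## II. Restricted Boltzmann Machines

Consider $N$ units, divided into a visible layer $\mathrm v$ and a hidden layer $\mathrm h$. Unit $i$ has an arbitrary prior $P_i$ on $[-1,1]$, which includes its bias. The machine is

$$\pi(dx)\propto e^{\frac12x^{\mathsf T}Jx}\prod_iP_i(dx_i),\qquad J=\begin{pmatrix}0&W\\W^{\mathsf T}&0\end{pmatrix},\qquad \|W\|\le w. \tag{1}$$

Deep machines have this form once even and odd layers are grouped. So do clamped machines and the denoising posteriors of Ref. [3], which only change the priors.

Write $y=Jx$ for the local fields and $P_i^{y}(dt)=e^{ty-\psi_i(y)}P_i(dt)$ for the tilted priors. The *half sweep* $R_\ell$ redraws the units $i$ of layer $\ell$ independently from $P_i^{y_i}$. The block Gibbs sampler $X^0,X^1,\dots$ is the Markov chain with kernel $K=R_{\mathrm h}R_{\mathrm v}$.

In the one-site TAP approximation, the mean $a_i$ and variance $c_i$ of unit $i$ are those of the law proportional to

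$$P_i(dt)\exp\Big\{t\,(Ja)_i+\tfrac12V_i(t-a_i)^2\Big\}. \tag{2}$$

Reference [3] uses the reaction $V_i=\sum_jJ_{ij}^2c_j$. The adaptive TAP method of Opper and Winther [6] instead chooses $V$ so that $(\operatorname{diag}(1/c+V)-J)^{-1}$ has diagonal $c$. For rotationally invariant weights it is related to a resummed high-temperature expansion [7, 8]. Opper and Winther also proposed matching pair correlations along a chosen tree [9]. The equations proved below have the form of that approximation, with a sparse graph determined by the state.

Rigorous derivations have mostly relied on random couplings. For the Sherrington–Kirkpatrick model at high temperature, Talagrand proved the TAP equations [10] and Chatterjee identified the law of the local fields [11]. Gaussian models at low temperature are treated in Refs. [12–14], and orthogonally invariant models at high temperature in Ref. [15]. Universality of message passing is known for semi-random delocalized matrices [16]. A TAP formula for general interaction matrices was recently proved for spherical spins [17], where the energy can be diagonalized.

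For deterministic couplings and product priors, naive mean-field theory is accurate when $\operatorname{Tr}J^2=o(N)$ [18, 19], a regime in which the Onsager term is negligible. For sparse couplings, the free energy is a local quantity under a high-temperature spectral condition [20]. The link between Monte Carlo dynamics and TAP states is usually argued from a separation of time scales; see Ref. [21] for a synchronous sampler. We know of no earlier derivation that covers all matrices of bounded norm.

## III. TAP Equations for General Weights

Let $|x|_N^2=N^{-1}\sum_ix_i^2$. We identify the *state* occupied by the sampler at $x$ with the distribution that it explores during the next $s$ sweeps,

$$\mu^{x,s}=\frac1s\sum_{q=1}^sK^q(x,\cdot).$$

A matrix is *$k$-sparse* if every row and column has at most $k$ nonzero entries. To a vector $a$ and a symmetric matrix $V$ we associate the effective machine

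$$\pi_{a,V}(dx)\propto\exp\Big\{x^{\mathsf T}Ja+\tfrac12(x-a)^{\mathsf T}V(x-a)\Big\}\prod_iP_i(dx_i). \tag{3}$$

For diagonal $V$, this is the product of the laws (2).

An *$L$-local test* is a family of functions $g_i:[-1,1]^N\times\mathbb R\to[-1,1]$ of the following kind. For some graph of maximum degree at most $L$, each $g_i$ depends on $x$ only through unit $i$ and its neighbors. It is $L$-Lipschitz in these values, for the maximum norm, and 1-Lipschitz in its last argument. The graph need not be related to $W$.

**Definition.** Let $\mu$ have mean $a$ and covariance $C$, and let $x\sim\mu$. We say that $\mu$ has an *$(\varepsilon,k,L)$ TAP representation* if there are symmetric $k$-sparse matrices $V$ and $\Gamma$ of norm at most $k$, with $V_{ii}\ge0$, such that the following hold for every $L$-local test.

**(T1) Gaussian cavity fields.** With $z$ a standard Gaussian independent of $x$,
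$$\frac1N\sum_i\Big|\mathbb E\,g_i(x,y_i)-\mathbb E\,g_i\big(x,\,[Ja+V(x-a)]_i+\sqrt{V_{ii}}\,z\big)\Big|\le\varepsilon .$$

**(T2) Sparse effective machine.** Let $x^{[i]}$ be obtained from $x$ by redrawing unit $i$ from its conditional law under $\pi_{a,V}$. Then
$$\frac1N\sum_i\big|\mathbb E\,g_i(x,0)-\mathbb E\,g_i(x^{[i]},0)\big|\le\varepsilon .$$

**(T3) Self-consistency.** We have $N^{-1}\sum_i\max_j|C_{ij}-\Gamma_{ij}|\le\varepsilon$, and at most $\varepsilon N$ singular values of
$$C-\Gamma-C(J-V)\Gamma$$
exceed $\varepsilon$.

Thus $a$ and $\Gamma$ are the means and local covariances of a state of the sparse machine (3). Condition (T3) is an inverse-free way of requiring that $\Gamma$ also be the sparse part of $(\Gamma^{-1}+V-J)^{-1}$.

**Theorem 1.** *For every $w<\infty$, $\varepsilon\in(0,1)$ and function $L:\mathbb N\to\mathbb N$ there is an integer $n_0$ with the following property. Take any machine (1), of any size, any law of $X^0$, and any $T\ge n_0$. Let $t$ be uniform on $\{1,\dots,T\}$ and independent of the chain. Then there is a window $s\in[1/\varepsilon,n_0]$ such that, with probability at least $1-\varepsilon$:*

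1. *the state $\mu^{X^t,s}$ has an $(\varepsilon,k,L(k))$ TAP representation for some $k\le n_0$;*
2. *its mean $a$ satisfies $\big|\,s^{-1}\sum_{q=1}^sX^{t+q}-a\,\big|_N\le\varepsilon$.*

The window may depend on the machine, the initial law and $T$. Since $L(\cdot)$ is arbitrary, the tests may inspect far more units than $V$ couples. The second assertion says that the magnetizations can be read from a single chain. If $X^0\sim\pi$, then $\pi=\mathbb E\,\mu^{X^t,s}$, so the theorem also decomposes the Gibbs measure into states, most of which have a TAP representation.

## IV. The Thermodynamic Limit

We argue by compactness. Consider a sequence of machines with $\|W\|\le w$, indexed by a suppressed integer $n$. All limits in $n$ are taken along a fixed free ultrafilter, and "most $n$" means a set in this ultrafilter.

### A. Localized and delocalized matrices

Put $\tau=N^{-1}\operatorname{Tr}$, $\|A\|_2^2=\tau(A^{\mathsf T}A)$ and $|A|_4^4=N^{-1}\sum_{ij}A_{ij}^4$. Let $\mathcal M$ be the algebra of matrix sequences of bounded operator norm, modulo those with $\|A\|_2\to0$. This is the tracial ultraproduct, a finite von Neumann algebra after complexification. The bounded sequences that are $k$-sparse for some fixed $k$ form a unital $*$-algebra. We call its $\|\cdot\|_2$-closure $\mathcal S\subset\mathcal M$ the algebra of *localized* matrices.

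We use the following standard facts [22, 23].

- The orthogonal projection $E_{\mathcal S}$ onto $\mathcal S$ is a positive, trace-preserving $\mathcal S$-bimodule map. It contracts the operator, $L^2$ and $L^1$ norms.
- Each element of $\mathcal S$ is a $\|\cdot\|_2$-limit of sparse elements of no larger norm, which can be taken symmetric if the element is (Kaplansky).
- The operators affiliated with $\mathcal M$ form an algebra containing $L^1(\mathcal M)$ and $L^2(\mathcal M)$. Sums and products are jointly continuous for convergence in measure, which is implied by convergence in $L^1$.

What remains after the projection is delocalized:

$$|A-E_{\mathcal S}A|_4\to0. \tag{4}$$

Indeed, let $B=A-E_{\mathcal S}A$, and let $S$ retain the entries of $B$ of modulus above $\delta$. Then $S$ is sparse, so $\|S\|_2^2=\tau(S^{\mathsf T}B)\to0$. Hence $\lim|B|_4^4\le\delta^2\|B\|^2$ for every $\delta>0$.

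### B. Observables and pure states

Let $d$ be the quadratic Wasserstein distance for $|\cdot|_N$. A sequence of laws $\mu$ is *stationary* if $d(\mu,\mu R_\ell)\to0$ for both layers.

A vector observable is a sequence of maps $F:[-1,1]^N\to\mathbb R^N$. It is *regular* if it is bounded and uniformly continuous for $|\cdot|_N$, uniformly in $n$. Regular matrix observables are defined in the same way, with $\|\cdot\|_2$ on the target. By Lemma 5 of Appendix A, the half sweeps preserve regularity.

For stationary $\mu$ set $\langle F,G\rangle=\lim N^{-1}\mathbb E_\mu F\cdot G$, using $\tau(F^{\mathsf T}G)$ for matrices. Replacing $\mu$ by $\mu R_\ell$ does not change this limit, so $\langle R_\ell F,G\rangle=\langle R_\ell F,R_\ell G\rangle$. The half sweeps are therefore orthogonal projections on the completed space. By von Neumann's theorem on alternating projections, $K^r$ converges strongly to the projection onto their common fixed vectors.

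Appendix B lists a countable family $\mathfrak F$ of regular matrix observables. It depends only on the machines and contains $x\mapsto\operatorname{diag}(x)$. A stationary sequence is *pure* if

$$\inf_r\ \lim\ \mathbb E_\mu\|K^rF-\mu(F)\|_2^2=0\qquad\text{for all }F\in\mathfrak F. \tag{5}$$

The inner limit is nonincreasing in $r$. Until Sec. VI B, $\mu$ is stationary and pure, $a$ is its mean, and $\tilde x=x-a$.

Let $I$ be a uniformly chosen unit, independent of $x\sim\mu$. On the ultraproduct of these probability spaces [24], each tight sequence of random variables defines a random variable, and joint laws are the corresponding weak limits. This gives variables $x_I$, $y_I$ and $F_I$, and a random prior $P_I$. We use four kinds of completed $\sigma$-algebras.

- $\mathcal D$ is generated by the $b_I$, for bounded deterministic vectors $b$. The prior $P_I$ is $\mathcal D$-measurable.
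- $\mathcal X'$ is generated by $\mathcal D$ and the variables $x_{\varpi(I)}\mathbf 1\{\varpi(I)\ne I\}$, for all sequences of permutations $\varpi$.
- $\mathcal X=\mathcal X'\vee\sigma(x_I)$.
- $\mathcal F_\ell$ is generated by $\mathcal X$ and the $F_I$, for regular $F$ not depending on layer $\ell$.

By König's edge-coloring theorem, a $k$-sparse matrix is a sum of $k$ products of a diagonal matrix and a permutation matrix. Thus $\mathcal X$ records the values on every bounded-degree neighborhood of $I$.

Under $\mu R_\ell$, a unit $i$ of layer $\ell$ has conditional law $P_i^{y_i}$ given all other units. Stationarity transfers this identity to bounded Lipschitz functions of regular observables. Hence, for $U\in\mathcal M$,

$$\operatorname{Law}\big(x_I\ \big|\ \mathcal X',\,y_I,\,(U\tilde x)_I-U_{II}\tilde x_I\big)=P_I^{y_I}. \tag{6}$$

Let $\mathcal H$ be the closed span of the observables $UR_{\ell_1}\cdots R_{\ell_m}\tilde x$, where $U$ is a bounded matrix sequence and $m\ge0$. Multiplication by $U$ commutes with the half sweeps. Define

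$$\mathcal E(F)=\sum_\ell\|F-R_\ell F\|^2\le2\|F\|^2,\qquad \kappa=\operatorname{diag}\big(\mathbb E_\mu\psi_i''(y_i)\big),$$

and let $e=\mathbf 1\{\kappa>0\}$, a diagonal projection in $\mathcal S$.

**Lemma 2.**

*(a) The map $F\mapsto F_I$ embeds $\mathcal H$ isometrically in $L^2$.*

*(b) For fixed $F\in\mathcal H$, $\|BF\|\to0$ as $\|B\|_2\to0$ with $\|B\|$ bounded. In particular, $\mathcal M$ acts on $\mathcal H$.*

*(c) If $F\in\mathcal H$ and $\mathcal E(F)=0$, then $F=0$.*

*(d) $\mathcal E(U\tilde x)=\tau(U\kappa U^{\mathsf T})$ and $e\tilde x=\tilde x$.*

*Proof.* Start the chain from $X^0\sim\mu$, and let $Y$ be the smoothed version of $X^q$ from Appendix A. Write $X^q-a=u+u'$, where $u=Y-\mathbb E[Y|X^0]$. By (5) and Lemma 5, $\lim\mathbb E|u'|_N^2\le\delta^2$ when $q$ is large and the smoothing is fine enough. Given $X^0$, the vector $Y$ is a Lipschitz function of Gaussian variables. Thus $\mathbb E(b\cdot u)^4\le C_\delta$ for all Euclidean unit vectors $b$. Also, $d(\operatorname{Law}X^q,\mu)\to0$.

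It follows that $(U\tilde x)_I^2$ is uniformly integrable and that $\|B\tilde x\|\le C_\delta^{1/4}\|B\|_2+\delta\|B\|$. By stationarity and Jensen's inequality, both properties survive half sweeps. This proves (a) and (b).

The projection $\lim K^r$ commutes with $\mathcal M$ and with the half sweeps. It annihilates $\tilde x$ by (5), which gives (c).

The first identity in (d) follows from conditional independence within a layer. For the second, $\kappa_{II}$ is the conditional mean, given $\mathcal D$, of the variance of $P_I^{y_I}$. It vanishes only where $P_I$ is a point mass, and there $x_I=a_I$ by (6). ∎

By (b), the functional $B\mapsto\langle B\tilde x,\tilde x\rangle$ is normal. It therefore equals $\tau(BC)$ for a positive $C\in L^1(\mathcal M)$, the limiting covariance. The correspondence

$$U\tilde x\longleftrightarrow UC^{1/2} \tag{7}$$

extends to an isometry of the closure of $\mathcal M\tilde x$ into $L^2(\mathcal M)$. Put $C_0=E_{\mathcal S}C$.

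Finally, let $\mathcal L$ be the closure of $\mathcal S\tilde x$. Its elements are $\mathcal X$-measurable. Let $\Lambda(U)$ be the orthogonal projection of $U\tilde x$ onto $\mathcal L$, which is its best sparse linear predictor. Since $\mathcal L$ is an $\mathcal S$-module, $\Lambda(BU)=B\Lambda(U)$ for $B\in\mathcal S$.

## V. Derivation of the TAP Equations

In the limit the equations are exact.

**Theorem 3.** *Let $\mu$ be stationary and pure.*

*(a) For every $U\in\mathcal M$, conditionally on $\mathcal X$, the residual $\xi(U)=U\tilde x-\Lambda(U)$ is a centered Gaussian with $\mathcal D$-measurable variance.*

*(b) Let $\Xi$ correspond to $\xi(J)$ under (7), and define the symmetric operator*
$$\hat V=E_{\mathcal S}J+E_{\mathcal S}(\Xi\Xi^{\mathsf T})\in L^1(\mathcal S). \tag{8}$$
*Then $\Lambda(J)$ corresponds to $\hat VC^{1/2}$, and the conditional variance $v$ of $\xi(J)$ is the diagonal of $\hat V$.*

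*(c) The variable $\lambda=\Lambda(J)_I-v\tilde x_I$ is $\mathcal X'$-measurable, and*
$$\operatorname{Law}(x_I\mid\mathcal X')\propto P_I(dt)\exp\Big\{t\big[(Ja)_I+\lambda\big]+\tfrac12v(t-a_I)^2\Big\}. \tag{9}$$

*(d) $E_{\mathcal S}(JC)=\hat VC_0$ and $C=C_0+C(J-\hat V)C_0$.*

### A. Subtracting the localized response

A linear statistic need not be Gaussian, because it may respond strongly to a few units. Even if it does not, its conditional mean after a half sweep may. We remove the localized response at every step. This plays the role of the Onsager correction in TAP iterations [25], with $E_{\mathcal S}$ in place of a normalized trace.

Let $\ell_m=\mathrm h$ for odd $m$ and $\ell_m=\mathrm v$ for even $m$.

**Proposition 4.** *Let $U\in\mathcal M$, $r\ge1$ and $\delta>0$. There are $G_1,\dots,G_r\in\mathcal S$ and bounded $\mathcal D$-measurable variables $\sigma_1^2,\dots,\sigma_r^2\ge0$ with the following properties. Define*
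$$\zeta_1=(U-G_1)\tilde x,\qquad \zeta_{m+1}=R_{\ell_m}\zeta_m-G_{m+1}\tilde x,\qquad d_m=\zeta_m-R_{\ell_m}\zeta_m .$$
*Then $\zeta_{m+1}$ does not depend on layer $\ell_m$, and for $m\le r$ and real $\theta$,*
$$\big\|\mathbb E[d_m|\mathcal F_{\ell_m}]\big\|\le\delta,\qquad \mathbb E\Big|\mathbb E[e^{\mathrm i\theta d_m}|\mathcal F_{\ell_m}]-e^{-\theta^2\sigma_m^2/2}\Big|\le\delta|\theta| . \tag{10}$$

The proof is in Appendix B. To apply it, set $M_0=U\tilde x$ and $M_m=\mathbb E[M_{m-1}|\mathcal F_{\ell_m}]$. These alternating projections converge in $L^2$ to $M=\mathbb E[M_0|\mathcal F]$, where $\mathcal F=\mathcal F_{\mathrm h}\cap\mathcal F_{\mathrm v}\supset\mathcal X$.

Use the proposition with $\delta=r^{-2}$, and let

$$M_m'=U\tilde x-d_1-\dots-d_m=R_{\ell_m}\zeta_m+(G_1+\dots+G_m)\tilde x .$$

The second expression is $\mathcal F_{\ell_m}$-measurable. The first bound in (10) therefore gives $\|M_m'-M_m\|\le m\delta$ by induction. In particular, $M'_r$ and $M'_{r-1}$ tend to $M$ as $r\to\infty$, and $M\in\mathcal H$.

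Let $g$ be $\mathcal F$-measurable with $|g|\le1$, and put $\Sigma_r=\sigma_1^2+\dots+\sigma_r^2$. Applying the second bound in (10) successively to $M'_{m-1}=M'_m+d_m$ gives

$$\Big|\mathbb E\,ge^{\mathrm i\theta M_0}-\mathbb E\,ge^{\mathrm i\theta M_r'-\theta^2\Sigma_r/2}\Big|\le|\theta|/r .$$

Now replace $g$ by $ge^{-\mathrm i\theta M}$. We find that $e^{-\theta^2\Sigma_r/2}$ converges in $L^1$ to $\mathbb E[e^{\mathrm i\theta(M_0-M)}|\mathcal F]$ for each $\theta$. Hence $\Sigma_r$ converges in probability in $[0,\infty]$. Its limit is finite, by continuity of characteristic functions at zero.

Given $\mathcal F$, the variable $M_0-M$ is thus a centered Gaussian with $\mathcal D$-measurable variance.

### B. The remaining part is linear

We next show that $M\in\mathcal L$. Write $M'_{r-1}=H_r\tilde x+\zeta_r$, with $H_r=(G_1+\dots+G_r)e\in\mathcal S$. Since $\zeta_r$ does not depend on layer $\ell_{r-1}$,

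$$\mathcal E(\zeta_r)=\|d_r\|^2=\|M'_{r-1}-M'_r\|^2\to0 .$$

There is no spectral gap to turn this into a bound on $\|\zeta_r\|$, so we truncate $H_r$.

By Lemma 2(d), $\tau(H_r\kappa H_r^{\mathsf T})$ is bounded by a constant $c$. For $b>0$ let $B_r=(1+H_rH_r^{\mathsf T}/b)^{-1}\in\mathcal S$. Then $\|B_r\|\le1$ and $\|B_rH_r\|\le\sqrt b$. Splitting the columns of $H_r$ according to whether $\kappa>\alpha$ writes $H_rH_r^{\mathsf T}$ as a sum of two positive terms. The first has trace at most $c/\alpha$. The second has normalized rank at most $\tau(\mathbf 1\{0<\kappa\le\alpha\})$. Consequently

$$\|1-B_r\|_2^2\le\frac c{\alpha b}+\tau\big(\mathbf 1\{0<\kappa\le\alpha\}\big).$$

Taking $\alpha=b^{-1/2}$ and using Lemma 2(b), we get $\limsup_r\|B_rM'_{r-1}-M\|\to0$ as $b\to\infty$.

For fixed $b$, the vectors $B_r\zeta_r=B_rM'_{r-1}-B_rH_r\tilde x$ are bounded, and $\mathcal E(B_r\zeta_r)\le\mathcal E(\zeta_r)\to0$. By Lemma 2(c) they converge weakly to zero. Every weak cluster point of $B_rM'_{r-1}$ therefore lies in the closed subspace $\mathcal L$. Letting $b\to\infty$ gives $M\in\mathcal L$.

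Since $M_0-M$ is orthogonal to $\mathcal L$, we have $M=\Lambda(U)$. This proves Theorem 3(a).

### C. The Onsager matrix

Part (a) applies to all linear combinations of $U$ and $J$. Given $\mathcal X$, the pair formed by $y_I$ and $u=(U\tilde x)_I-U_{II}\tilde x_I$ is therefore jointly Gaussian. The variance of $y_I$ is $v$, and the covariance is $\gamma=\mathbb E[\xi(U)\xi(J)|\mathcal D]$.

Condition now on $\mathcal X'$ only. By (6), the law of $(x_I,y_I,u)$ has the form $P_I(dt)\,e^{ty}\nu(dy,du)$ for some measure $\nu$. For $P_I$-almost every $t$, the measure $e^{ty}\nu$ is a multiple of a Gaussian law. Fix one such value $t_0$, and let $m_0$ be the corresponding mean of $y$. Tilting by $e^{(t-t_0)y}$ shifts the mean of $(y,u)$ by $(t-t_0)(v,\gamma)$. It multiplies the total mass by $\exp\{(t-t_0)m_0+v(t-t_0)^2/2\}$. Since $\mathbb E[y_I|\mathcal X]=(Ja)_I+\Lambda(J)_I$, this proves (c). It also shows that

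$$\Lambda(U)_I-(U_{II}+\gamma)\tilde x_I\quad\text{is }\mathcal X'\text{-measurable}. \tag{11}$$

Choose sparse $S_j$ with $S_j\tilde x\to\Lambda(U)$. By (6), the bounded variable $x_I-\psi_I'(y_I)$ is centered given $\mathcal X'$, and its covariance with $x_I$ given $\mathcal D$ is $\kappa_{II}$. Pair it with $(S_j\tilde x)_I$ and with (11). Using $\xi(J)\perp\mathcal L$, we obtain

$$\lim_j\tau(\kappa S_j)=\tau(\kappa U)+\langle\kappa\,\xi(U),\xi(J)\rangle=\tau\big(\kappa U(1+C^{1/2}\Xi^{\mathsf T})\big).$$

Apply this to $BU$, for every sparse $B$. The result is

$$\lim_j\tau(BS_j\kappa)=\tau(B\hat U\kappa),\qquad \hat U:=E_{\mathcal S}\big[U(1+C^{1/2}\Xi^{\mathsf T})\big]. \tag{12}$$

By Lemma 2(d), $S_j\kappa^{1/2}$ is Cauchy in $L^2$. So (12) gives $S_j\kappa\to\hat U\kappa$ in $L^2$, and hence $S_je\to\hat Ue$ in measure. As $eC^{1/2}=C^{1/2}$, the predictor $\Lambda(U)$ corresponds to $\hat UC^{1/2}$. Orthogonality of $\xi(U)$ to $\mathcal L$ then gives

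$$E_{\mathcal S}(UC)=\lim_jS_jC_0=\hat UC_0. \tag{13}$$

For $U=J$, orthogonality reads $E_{\mathcal S}(C^{1/2}\Xi^{\mathsf T})=0$. Since $JC^{1/2}=\Xi+\lim_jS_jC^{1/2}$, it follows that $\hat J$ is the operator $\hat V$ of (8). Its diagonal is $v$ because $J_{ii}=0$. This proves (b) and the first identity of (d).

We now know that $C^{1/2}\Xi^{\mathsf T}=C(J-\hat V)$. Multiply (13) on the right by $q=\mathbf 1\{C_0\le b\}$ and take the trace:

$$\tau(UCq)=\tau\big(U[1+C(J-\hat V)]C_0q\big)\qquad\text{for all }U\in\mathcal M .$$

Thus $Cq=[1+C(J-\hat V)]C_0q$. Letting $b\to\infty$ completes the proof of Theorem 3. ∎

## VI. From the Limit to Finite Machines

### A. Pure states have TAP representations

Let $\mu$ be stationary and pure. We show that, for some fixed $k$ and most $n$, it has an $(\varepsilon,k,L(k))$ TAP representation.

Truncating $\hat V$ spectrally and applying Kaplansky's theorem gives sparse symmetric $V$ such that $V\to\hat V$ in $L^1$ and $V\tilde x\to\Lambda(J)$ in $L^2$. Replace each $V_{ii}$ by its positive part. As $v\ge0$, both convergences persist in $L^1$. Moreover $V_{II}\to v$ and $\sum_{j\ne I}V_{Ij}\tilde x_j\to\lambda$ in $L^1$.

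For fixed $L$, the test functions range over a set that is compact for locally uniform convergence. Any sequence of tests, in particular the worst one at each $n$, therefore has a $\mathcal D$-measurable limit. By Theorem 3(a,b), the limit of the left side of (T1) is at most

$$\mathbb E\big|(V\tilde x)_I-\Lambda(J)_I\big|+\mathbb E\big|\sqrt{V_{II}}-\sqrt v\big| .$$

The limit of the left side of (T2) is at most twice the mean total variation distance between (9) and the conditional law of unit $I$ in (3). Both bounds tend to zero along the approximation, and neither depends on $L$.

For (T3), let $C_n$ be the finite covariance and let $C'_n=\min(C_n,b)$ in the spectral sense. The matrix $C_n-C_n'$ is positive semidefinite and has rank at most $N/b$. By Lemma 2(b), its limiting normalized trace tends to zero as $b\to\infty$. Choose a sparse symmetric $\Gamma$ close to $E_{\mathcal S}C'$ in $L^2$, and write

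$$C_n-\Gamma=(C_n-C_n')+(C'-E_{\mathcal S}C')+(E_{\mathcal S}C'-\Gamma).$$

The entries in row $i$ of the first term are bounded by $(C_n-C_n')_{ii}^{1/2}$. The second term is controlled by (4), and the third by its $L^2$ norm. This gives the first half of (T3).

Finally, $(C',\Gamma,V)\to(C,C_0,\hat V)$ in measure. By Theorem 3(d), $C'-\Gamma-C'(J-V)\Gamma\to0$ in measure. Restoring $C_n$ changes this matrix by rank at most $N/b$, which gives the second half. It remains to fix $V$ and $\Gamma$ with all errors below $\varepsilon/2$, and to let $k$ bound their sparsity and norm.

### B. The sampler visits pure states

*Proof of Theorem 1.* Suppose the theorem fails for some $w$, $\varepsilon$ and $L(\cdot)$. For each $n$, take a counterexample to $n_0=n$, and let $\nu$ be the law of $X^t$. Since $T\ge n$, the sequence $\nu$ is stationary by Lemma 6. We use the inner product associated with $\nu$.

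For $F\in\mathfrak F$, let $\bar F=\lim_rK^rF$ and $F^s=s^{-1}\sum_{q=1}^sK^qF$. Then $F^s(x)=\mu^{x,s}(F)$ and $F^s\to\bar F$. The purity defect of the state at $x$ is

$$D_{F,r,s}(x)=\int\|K^rF(x')-F^s(x)\|_2^2\,\mu^{x,s}(dx').$$

Expanding the square and using stationarity gives

$$\lim\nu(D_{F,r,s})=\|K^rF\|^2+\|F^s\|^2-2\langle F^s,K^rF^s\rangle\ \xrightarrow[s\to\infty]{}\ \|K^rF\|^2-\|\bar F\|^2. \tag{14}$$

The right side tends to zero as $r\to\infty$. Similarly, with $F=\operatorname{diag}(x)$, the mean squared error in assertion 2 has limit

$$s^{-2}\sum_{q,q'\le s}\langle F,K^{|q-q'|}F\rangle-\|F^s\|^2,$$

which tends to zero as $s\to\infty$.

List $\mathfrak F$ as $F_1,F_2,\dots$, repeating each element infinitely often. Choose $r_j$ so that the right side of (14) for $F_j$ is below $\varepsilon2^{-j-2}/j$. A diagonal choice gives windows $s_n\le n$ and integers $m_n$, both tending to infinity, with two properties for most $n$. First, $\nu(D_{F_j,r_j,s_n})\le\varepsilon2^{-j-2}/j$ for all $j\le m_n$. Second, assertion 2 fails with probability at most $\varepsilon/4$.

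Assertion 1 must then fail with probability greater than $3\varepsilon/4$. By Markov's inequality, there is a point $x_n$ at which it fails and at which $D_{F_j,r_j,s_n}(x_n)\le1/j$ for all $j\le m_n$. The sequence $\mu^{x_n,s_n}$ is stationary by Lemma 6 and pure by construction. This contradicts Sec. VI A. ∎

## VII. Special Cases

The statements of this section concern the limiting states of Theorem 3.

**Stability.** Lemma 2(d) implies $C\ge\kappa/2$. Hence $C$ and $C_0$ both have support $e$, and Theorem 3(d) can be inverted there:

$$C^{-1}=C_0^{-1}+e(\hat V-J)e\ \ge0 .$$

This is the counterpart, for arbitrary weights, of Plefka's stability condition [5].

**When one site is enough.** Suppose that $E_{\mathcal S}C$ and $E_{\mathcal S}(JC)$ are diagonal. This means that the covariances $\operatorname{Cov}(x_i,x_j)$ and $\operatorname{Cov}(y_i,x_j)$ have no localized part off the diagonal. By Theorem 3(d), $\hat Ve=E_{\mathcal S}(JC)C_0^{-1}$ is then diagonal, so $\lambda=0$. Equation (9) becomes (2), and the Dyson equation becomes the adaptive TAP condition.

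Conversely, if $C_0$ and $\hat Ve$ are diagonal, so are these two projections. The one-site description is therefore characterized by a condition on quantities that the sampler measures.

**Small weights are not enough.** Let $W=(W_0,W_0)$, where $W_0$ is $\beta/\sqrt n$ times a Hadamard matrix of order $n$, and $\beta>0$. Give all units the uniform prior on $\{\pm1\}$. Each hidden unit now has a twin with the same receptive field. Every weight tends to zero, so $E_{\mathcal S}J=0$.

Twins have equal fields, and hence equal residuals $\xi(J)$. By (8), the entry of $\hat V$ between two twins equals their variance $v$. For diagonal $D$ and sparse $S$,

$$\|D(J-S)\tilde x\|^2\ge\tfrac12\|D(J-S)\kappa^{1/2}\|_2^2\ge\tfrac12\|DJ\kappa^{1/2}\|_2^2 .$$

Thus $v\ge\frac{\beta^2}2\lim n^{-1}\sum_{j\in\mathrm v}\kappa_{jj}$ on the hidden layer. This is positive, because $\kappa_{jj}=\mathbb E\operatorname{sech}^2y_j$ and the fields are bounded in mean square. The twins are coupled at order one, although no weight joins them. The one-site description therefore fails for every $\beta>0$.

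## VIII. Discussion

We have shown that the states of an RBM admit a TAP description without a statistical model of the weights, provided that the units and the operator norm are bounded. The correlations between receptive fields noted in Ref. [3] have a definite effect. They produce the lateral couplings $E_{\mathcal S}(\Xi\Xi^{\mathsf T})$ in (8), while individually large weights enter through $E_{\mathcal S}J$. The second moments used in training are $aa^{\mathsf T}+C$, with $C$ constrained by the Dyson equation.

Several questions remain open. The compactness argument gives no explicit bound on $n_0$ or on the sparsity of $V$. The effective machine (3) may have several states of its own, and we do not prove that a fixed-point iteration finds the one chosen by the sampler. Finally, the theorem describes individual states but does not count them, so it does not establish the accuracy of the TAP log-likelihood.

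## Appendix A: Estimates for the Sampler

Let $\phi_i(y,z)$ be the quantile of $P_i^y$ at level $\Phi(z)$, where $\Phi$ is the standard normal distribution function. A half sweep sets $x_i\leftarrow\phi_i(y_i,z_i)$ with independent standard Gaussians $z_i$. The *$\eta$-smoothed* half sweep uses instead

$$\phi_i^\eta(y,z)=\mathbb E\,\phi_i(y+\eta g,z+\eta g'),$$

where $g$ and $g'$ are independent standard Gaussians. This function takes values in $[-1,1]$. Its first and second derivatives are bounded in terms of $\eta$ alone.

**Lemma 5.** *Apply an exact half sweep to $x$ and an $\eta$-smoothed one to $x'$, with the same noise and $\eta\ge0$. The results satisfy*
$$\mathbb E|X-Y|_N^2\le|x-x'|_N^2+2w|x-x'|_N+4\eta .$$

*Proof.* The function $\phi_i$ is nondecreasing in both arguments. Hence $\mathbb E_z|\phi_i(y,z)-\phi_i(y',z)|=|\psi_i'(y)-\psi_i'(y')|\le|y-y'|$. Likewise, shifting $z$ by $u$ costs at most twice the total variation distance between the two Gaussians, which is at most $|u|$. Therefore $\mathbb E_z|\phi_i(y,z)-\phi_i^\eta(y',z)|\le|y-y'|+2\eta$. Bound each squared difference by twice its modulus and average over $i$. ∎

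The next estimate is the usual entropy-dissipation argument, used for instance in Ref. [26].

**Lemma 6.** *For any law $\rho$, the average $\nu=T^{-1}\sum_{t=1}^T\rho K^t$ satisfies $\nu R_{\mathrm v}=\nu$ and $d(\nu,\nu R_{\mathrm h})^2\le4\sqrt{w/T}$.*

*Proof.* The first claim holds because $R_{\mathrm v}^2=R_{\mathrm v}$. The exponent in (1) is at most $wN/2$ in modulus. The hidden marginals of $\rho K$ and $\pi$ thus have densities between $e^{-wN}$ and $e^{wN}$ relative to the priors. Since their conditional laws of the visible layer agree, $\mathrm{KL}(\rho K\|\pi)\le2wN$.

The decrease of $\mathrm{KL}(\cdot\|\pi)$ under $R_{\mathrm h}$ is the mean relative entropy $h_t$ of the hidden layer under $\rho K^t$, given the visible layer, with respect to its product Gibbs conditional. Hence $\sum_th_t\le2wN$.

Marton's inequality [27] states that a law at relative entropy $h$ from a product of at most $N$ factors can be coupled to it with at most $\sqrt{Nh/2}$ disagreements on average. By concavity, $\nu$ and $\nu R_{\mathrm h}$ can be coupled with a mean fraction of disagreements at most $\sqrt{w/T}$. ∎

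## Appendix B: Proof of Proposition 4

We use two facts about a smooth function $f$ of a standard Gaussian vector. The first is the Poincaré inequality $\mathbb E|f-\mathbb Ef|^p\le C\,\mathbb E\|\nabla f\|^p$ for $p=2,4$ [28]. The second is Chatterjee's second-order Poincaré inequality [29, Theorem 2.2]: if $f$ has variance $\sigma^2>0$, then

$$d_{\rm TV}\big(f,\mathcal N(\mathbb Ef,\sigma^2)\big)\le2\sqrt5\,\sigma^{-2}\big(\mathbb E\|\nabla f\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f\|^4\big)^{1/4}. \tag{B1}$$

Norms of gradients and Hessians are Euclidean and operator norms. In this appendix, $C$ denotes constants independent of $n$.

### 1. The smoothed chain

Fix rational numbers $\eta_1\ge\dots\ge\eta_r>0$, and number time backwards. Start from $X^{(r)}=Y^{(r)}=x$. Obtain $X^{(m-1)}$ from $X^{(m)}$ by an exact half sweep of layer $\ell_m$, driven by a Gaussian vector $z^{(m)}$. Obtain $Y^{(m-1)}$ from $Y^{(m)}$ by the $\eta_m$-smoothed half sweep with the same noise.

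Let $\mathbb E_m$ denote expectation given $x,z^{(r)},\dots,z^{(m+1)}$, and put $\Delta_m=\mathbb E_{m-1}-\mathbb E_m$. The Jacobian of a smoothed step is

$$A_m=\partial Y^{(m-1)}/\partial Y^{(m)}=1-\Pi_m+D_mJ .$$

Here $\Pi_m$ projects onto layer $\ell_m$, and $D_m$ is diagonal with entries $\partial_y\phi_i^{\eta_m}$ on that layer and zero elsewhere. Note that $A_m\Pi_m=0$. The vectors $Y^{(m)}$ and the diagonals of the $D_m$ are $C$-Lipschitz functions of $(x,z)$.

The family $\mathfrak F$ consists of $\operatorname{diag}(x)$ and the observables

$$\mathbb E\big[A_j\cdots A_m\,\big|\,x\big],\qquad \mathbb E\big[(\Delta_mY^{(j)})(\Delta_mY^{(j')})^{\mathsf T}\,\big|\,x\big], \tag{B2}$$

for all $r$, all rational smoothing parameters and all indices. They have bounded operator norm, the second kind by the Poincaré inequality. They are regular by the Lipschitz bounds and the inequality $\|\mathbb E\,uu'^{\mathsf T}\|_2^2\le\|\mathbb E\,u'u'^{\mathsf T}\|\,\mathbb E|u|_N^2$.

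For a sequence of starting laws $\rho$, define recursively

$$G_1=E_{\mathcal S}U,\quad p_1=U-G_1,\qquad G_{m+1}=E_{\mathcal S}\big(\mathbb E[p_mA_m]\big),\quad p_{m+1}=p_mA_m-G_{m+1}.$$

Choose norm-bounded representatives with $G_{m+1}\Pi_m=0$. The norm of $G_m$ is bounded in terms of $\|U\|$, $w$ and $\eta_1,\dots,\eta_{m-1}$ only. Put

$$Z_m=UY^{(0)}-\sum_{j\le m}G_jY^{(j-1)},\qquad \sigma_{m,i}^2=\mathbb E(\Delta_mZ_m)_i^2 .$$

For $j\le m$, the matrix $p_j$ is the total derivative of $Z_m$ with respect to $Y^{(j-1)}$.

Regard $(Z_m)_i$ as a function of $(Y^{(m)},z^{(m)},\dots,z^{(1)})$. By the chain rule, its Hessian is a sum over $j\le m$ of block-diagonal matrices with blocks $(p_j)_{ik}\nabla^2\phi_k^{\eta_j}$, multiplied on both sides by Jacobians of bounded norm. Thus

$$\|\nabla^2(Z_m)_i\|^4\le C\sum_{j\le m}\sum_k(p_j)_{ik}^4 . \tag{B3}$$

We claim that, for $\rho=\mu$ and all $m\le r$,

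$$\mathbb E|p_m|_4^4\to0,\qquad \frac1N\sum_i\mathbb E\Big|\mathbb E_m(\Delta_mZ_m)_i^2-\sigma_{m,i}^2\Big|\to0. \tag{B4}$$

### 2. Lipschitz starting laws

We first prove (B4) when $\rho$ is the image of a standard Gaussian vector under a smooth $C$-Lipschitz map. All random variables are then functions of Gaussian noise.

By (4), $|p_1|_4\to0$. Suppose the first assertion holds up to $m$, and let $Q=p_mA_m$. Differentiating the recursion gives $dQ=\sum_{j\le m}p_j\,(dD_j)\,B_j$, where $B_j=JA_{j+1}\cdots A_m$. Hence

$$\|\nabla Q_{il}\|^2\le C\sum_{j\le m}\sum_k(p_j)_{ik}^2(B_j)_{kl}^2 .$$

The rows and columns of $B_j$ have bounded Euclidean norm. By Cauchy–Schwarz,

$$\frac1N\sum_{i,l}\|\nabla Q_{il}\|^4\le C\sum_{j\le m}|p_j|_4^4 .$$

The Poincaré inequality now gives $\mathbb E|Q-\mathbb EQ|_4^4\to0$. Applying (4) to $\mathbb EQ$ yields $\mathbb E|p_{m+1}|_4^4\to0$.

For the second assertion, write $\mathbb E_{m-1}(Z_m)_i=f_i(Y^{(m)},z^{(m)})$. The conditional variance in (B4) is $\operatorname{Var}_zf_i(Y,z)$. Its derivative in $Y$ along a unit vector $u$ is $2\operatorname{Cov}_z(f_i,\partial_uf_i)$. By the Poincaré inequality in $z$, this is at most $C(\mathbb E_z\|\nabla^2f_i\|^2)^{1/2}$ in modulus. Apply the Poincaré inequality once more, in the noise that generates $Y^{(m)}$, and use (B3). This proves (B4) for such $\rho$.

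### 3. Pure starting laws

Let $\Psi(x;G,\sigma^2)$ be the sum over $m$ of the two quantities in (B4), computed for the starting point $x$ and given parameters $G_m$ and $\sigma_m^2$. On parameters of bounded norm, $\Psi$ is bounded and uniformly continuous, uniformly in $n$. Continuity refers to $|\cdot|_N$ for $x$ and $\sigma^2$, and to $\|\cdot\|_2$ for $G$. It follows from the Lipschitz bounds, the bounded covariances in (B2), and $|A|_4^4\le\|A\|^2\|A\|_2^2$.

The parameters $(G^\rho,\sigma^2_\rho)$ depend on $\rho$ only through the means $\rho(F)$ of finitely many observables (B2). This dependence is Lipschitz in $\|\cdot\|_2$, because $E_{\mathcal S}$ is a contraction.

Fix $\alpha>0$ and write $\Psi_\mu=\Psi(\cdot\,;G^\mu,\sigma_\mu^2)$. By purity, choose $q$ such that $\lim\mathbb E_\mu\|K^qF-\mu(F)\|_2^2\le\alpha$ for these finitely many $F$. Let $\rho_x$ be the law after $q$ smoothed sweeps from $x$. By Lemma 5, the smoothing can be taken so fine that $d(\rho_x,K^q(x,\cdot))\le\alpha$ for all $x$.

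Write $o_\alpha(1)$ for errors whose limit in $n$ vanishes as $\alpha\to0$. By stationarity, $\int\rho_x(\Psi_\mu)\,\mu(dx)=\mu(\Psi_\mu)+o_\alpha(1)$. Since $\Psi_\mu$ is bounded, Markov's inequality provides points $x=x_n$ with

$$\|\rho_x(F)-\mu(F)\|_2=o_\alpha(1)\ \text{ for these }F,\qquad \rho_x(\Psi_\mu)\ge\mu(\Psi_\mu)-o_\alpha(1).$$

The previous subsection applies to $\rho=\rho_{x_n}$ and gives $\rho\big(\Psi(\cdot\,;G^\rho,\sigma^2_\rho)\big)\to0$. The moduli of continuity above do not depend on $q$ or on the smoothing of the first $q$ sweeps. Therefore $\mu(\Psi_\mu)=o_\alpha(1)$. As $\alpha$ is arbitrary, (B4) holds for $\mu$.

### 4. Removing the smoothing

Take $\rho=\mu$. By (B1), (B3) and (B4), the conditional law of $(\Delta_mZ_m)_I$ given $I$ and the past is asymptotically $\mathcal N(0,\sigma_{m,I}^2)$. Where the variance is too small for (B1) to be useful, both laws are close to the point mass at zero.

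Moreover, $|\partial f_i/\partial z_k|\le C\,\mathbb E_{m-1}|(p_m)_{ik}|$. Redrawing a bounded number of coordinates of $z^{(m)}$, chosen as a function of $I$, therefore changes this increment by $o(1)$ in $L^2$. So the increment is asymptotically independent of those coordinates as well.

Let $g$ be a bounded Lipschitz function of finitely many generators of $\mathcal F_{\ell_m}$, evaluated on the *exact* configuration $X^{(m-1)}$. It depends only on $I$, the past, and boundedly many coordinates of $z^{(m)}$. Hence

$$\mathbb E\,g\,(\Delta_mZ_m)_I\to0,\qquad \mathbb E\,g\Big(e^{\mathrm i\theta(\Delta_mZ_m)_I}-e^{-\theta^2\sigma_{m,I}^2/2}\Big)\to0. \tag{B5}$$

Define $Z_m'$ like $Z_m$, with the same matrices $G_j$ but with the exact chain. The recursion in Proposition 4 shows that $\mathbb E_{m-1}Z'_m$ equals $\zeta_m(X^{(m-1)})$ up to a deterministic vector. Consequently $\Delta_mZ_m'=d_m(X^{(m-1)})$.

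By Lemma 5, $\mathbb E|X^{(j-1)}-Y^{(j-1)}|_N^2\to0$ as $\eta_j\to0$, uniformly in the smaller parameters $\eta_{j+1},\dots,\eta_r$. The bound on $\|G_j\|$ involves only $\eta_1,\dots,\eta_{j-1}$. We can therefore choose $\eta_1,\eta_2,\dots$ in this order so that $\mathbb E|Z_m-Z_m'|_N^2\le\delta^2$ for all $m\le r$.

Since $\Delta_m$ is an orthogonal projection, replacing $\Delta_mZ_m$ by $d_m(X^{(m-1)})$ in (B5) costs at most $\delta\|g\|_{L^2}$ and $\delta|\theta|\,\|g\|_\infty$, respectively. All observables involved are now regular, and $d(\operatorname{Law}X^{(m-1)},\mu)\to0$ by stationarity and Lemma 5. The bounds thus hold under $\mu$, and by density for all bounded $\mathcal F_{\ell_m}$-measurable $g$. This is (10). Finally, $G_{m+1}\Pi_m=0$ shows that $\zeta_{m+1}$ does not depend on layer $\ell_m$. ∎
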